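# A Short Proof of Convergence for Dynamic Responsibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic responsibility is the EM iteration for the weights of a mixture of $K$ known distributions, given $N$ samples. Coatney's convergence theorem assumes that the $K\times N$ matrix of likelihoods has positive entries and rank $K$. It states that every orbit starting in the interior of the simplex converges to the unique maximizer of the log likelihood, which may lie on the boundary. We prove this from one identity and the elementary behavior of $x-1-\log x$. The identity shows that the orbit converges to any maximizer chosen in advance, so uniqueness and the fixed point property follow at once. The proof needs no optimality conditions, no strict concavity of the log likelihood, no ascent lemma and no subsequences.

## 1 Introduction

This paper gives a short proof of the main theorem of Coatney's dissertation [Coa20, Theorem 3.8], restated below as Theorem 3.2. The theorem concerns an instance of the EM algorithm [DLR77] that is also used in portfolio selection and emission tomography. Its convergence has been approached in several ways.

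One approach uses the log likelihood as a Lyapunov function. Coatney combines an ascent inequality with a Hessian computation, a description of the fixed points on each facet of the simplex, and LaSalle's invariance principle. The difficulty is that there are many fixed points, and all but one must be excluded as limits.

A second approach follows the Kullback–Leibler divergence between a maximizer and the orbit. Cover [Cov84] proved convergence of the likelihood values, and Csiszár and Tusnády [CT84] used this divergence to prove convergence of the iterates. See also [VSK85, Ius92, Byr15]. The simplest earlier proof we know is Zhao's [Zha22]. It uses the Karush–Kuhn–Tucker (KKT) conditions and Jensen's inequality to show that each step lowers the divergence by at least the gap in log likelihood. Separate arguments then give convergence of the iterates and describe the set of maximizers.

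A more recent approach interprets the iteration as mirror descent. In this way Chu and Li [CL26] obtain rates for the objective value in a wide class of problems. Clerc, Martin, Papadakis and Steidl [CMPS26] treat additional constraints, assuming that the logarithms of the iterates stay bounded. Both need more machinery than the present theorem requires.

Our proof takes its Lyapunov function from the second approach. The change is to keep the remainder that Jensen's inequality discards. The remainder must tend to zero, and when the matrix is positive and has rank $K$, this alone determines the limit of the orbit. We have not seen this use of the remainder elsewhere.

Section 2 sets up notation. Section 3.1 contains the whole proof, and Section 3.2 compares it with earlier ones. Section 3.3 shows that the same identity gives the known convergence result for positive matrices of any rank.

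## 2 Background

### 2.1 The Iteration

Throughout, $F=(f_{in})$ is a $K\times N$ matrix with strictly positive entries, as in [Coa20, §3.4]. Its columns are $F_1,\dots,F_N$. In applications $f_{in}$ is the $i$-th density evaluated at the $n$-th sample. Let
$$S_K=\Big\{\pi\in\mathbb R^K:\ \pi_i\ge 0,\ \sum_i\pi_i=1\Big\},$$
and let $\operatorname{Int}S_K$ be the set of its points with all coordinates positive. For $\pi\in S_K$ put
$$\ell_F(\pi)=\frac1N\sum_{n=1}^N\log\langle F_n,\pi\rangle,\qquad g_i(\pi)=\frac1N\sum_{n=1}^N\frac{f_{in}}{\langle F_n,\pi\rangle},\qquad R_F(\pi)=\big(\pi_i\,g_i(\pi)\big)_{1\le i\le K}.$$
These functions are continuous on $S_K$. Since $g_i(\pi)>0$ and $\sum_i\pi_ig_i(\pi)=1$, the *responsibility map* $R_F$ sends each of $S_K$ and $\operatorname{Int}S_K$ into itself. The *orbit* of $\pi^0$ is the sequence defined by $\pi^{t+1}=R_F(\pi^t)$.

We say that $F$ has *full rank* if its rows are linearly independent, as in [Coa20, §4.1.2]. Equivalently, its columns span $\mathbb R^K$.

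### 2.2 A Function of One Variable

For $x>0$ let
$$\varphi(x)=x-1-\log x .$$
This function is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and zero at $1$. Hence
$$\varphi\ge 0,\qquad\text{and}\qquad \varphi(x_t)\to0\ \text{ implies }\ x_t\to1. \tag{2.1}$$

## 3 Convergence of Dynamic Responsibility

### 3.1 Convergence of $R_F$ for Full Rank $F$

Fix any $q\in S_K$. For $\pi\in\operatorname{Int}S_K$ define
$$w_{in}=\frac{q_if_{in}}{N\langle F_n,q\rangle}\ge0,\qquad x_{in}(\pi)=\frac{\langle F_n,q\rangle}{g_i(\pi)\langle F_n,\pi\rangle}>0,\qquad V(\pi)=-\sum_{i,n}w_{in}\log\pi_i\ge0 .$$

**Lemma 3.1.** *For every $q\in S_K$ and $\pi\in\operatorname{Int}S_K$,*
$$V(\pi)-V(R_F(\pi))=\ell_F(q)-\ell_F(\pi)+\sum_{i,n}w_{in}\,\varphi\big(x_{in}(\pi)\big). \tag{3.1}$$

*Proof.* The definitions give $\sum_iw_{in}=1/N$ and $\sum_nw_{in}x_{in}=q_i$. Thus $\sum_{i,n}w_{in}(x_{in}-1)=1-1=0$, and
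$$\sum_{i,n}w_{in}\varphi(x_{in})=-\sum_{i,n}w_{in}\log x_{in}=\sum_{i,n}w_{in}\log g_i(\pi)+\frac1N\sum_n\log\frac{\langle F_n,\pi\rangle}{\langle F_n,q\rangle}.$$
The two terms on the right are $V(\pi)-V(R_F(\pi))$ and $\ell_F(\pi)-\ell_F(q)$. $\square$

**Theorem 3.2** ([Coa20, Theorem 3.8]). *Let $F$ have positive entries and rank $K$. Then $\ell_F$ has exactly one maximizer $\hat\pi$ on $S_K$. This point is fixed by $R_F$, and the orbit of every $\pi^0\in\operatorname{Int}S_K$ converges to it.*

*Proof.* Let $q$ be any maximizer of the continuous function $\ell_F$ on the compact set $S_K$. Then $\ell_F(q)-\ell_F(\pi)$ and every term of the sum in (3.1) are nonnegative. So $V(\pi^t)$ is nonincreasing. It is also nonnegative, so its successive differences tend to $0$. Hence each term $w_{in}\varphi(x_{in}(\pi^t))$ tends to $0$.

Choose one index $i$ with $q_i>0$, and write $c_t=g_i(\pi^t)$. For every $n$ we have $w_{in}>0$, so $x_{in}(\pi^t)\to1$ by (2.1). That is,
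$$\langle F_n,\,c_t\pi^t\rangle\longrightarrow\langle F_n,\,q\rangle\qquad(n=1,\dots,N).$$
The $F_n$ span $\mathbb R^K$, so $c_t\pi^t\to q$. Summing the coordinates gives $c_t\to1$, and therefore $\pi^t\to q$.

The orbit has only one limit and $q$ was an arbitrary maximizer, so the maximizer is unique. Letting $t\to\infty$ in $\pi^{t+1}=R_F(\pi^t)$ gives $R_F(q)=q$. $\square$

**Remark 3.3.** Coatney's term *maximizing fixed point* also asks that $\hat\pi$ be a critical point. This follows from the theorem. We have $g_i=\partial\ell_F/\partial\pi_i$, and $R_F(\hat\pi)=\hat\pi$ says that $g_i(\hat\pi)=1$ whenever $\hat\pi_i>0$. So the derivative of $\ell_F$ at $\hat\pi$ vanishes along the smallest face of $S_K$ containing $\hat\pi$. For interior $\hat\pi$ that face is $S_K$ itself.

On the boundary, criticality has to be read relative to the face, as in [Coa20, Lemma 3.6]. For example, $F=\left(\begin{smallmatrix}1&1\\2&1\end{smallmatrix}\right)$ gives $\ell_F(s,1-s)=\frac12\log(2-s)$, which has nonzero derivative at its maximizer $s=0$.

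### 3.2 Relationship to Earlier Proofs

The ingredients of Lemma 3.1 are classical. The weights $w_{in}$ form the joint distribution of label and sample computed in the E-step at $q$. Up to an additive constant, $V(\pi)$ is the divergence $D_{\mathrm{KL}}(R_F(q)\,\|\,\pi)$. The remainder in (3.1) is the divergence between $(w_{in})$ and $(w_{in}x_{in})$. Identities among such divergences underlie the alternating minimization proofs [CT84, Byr15], and we claim no priority for the identity itself. If $q$ is a maximizer already known to be fixed, dropping the remainder gives inequality (18) of [Zha22], a form of which appears in [Ius92].

The simplification lies in the steps that are no longer needed. Zhao's published argument also uses Cover's ascent inequality and Pinsker's inequality, but both can be omitted if one wants only Theorem 3.2. The table compares our proof with that shortened version.

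| Step | Shortened argument of [Zha22] | Section 3.1 |
|---|---|---|
| A maximizer is fixed | KKT conditions (Lemma 1), needed first | It is the limit of an orbit |
| One-step estimate | Jensen's inequality, with weights normalized by KKT (Lemma 3) | Identity (3.1), valid for every $q$ |
| The decrements vanish | Telescoping | The same |
| The maximizer is unique | Strict concavity (§3) and the rank condition | Limits are unique |
| The iterates converge | Subsequence argument | The rank condition and a sum of coordinates |

Thus the three auxiliary arguments (optimality conditions, strict concavity and subsequences) are replaced by the last two paragraphs of the proof of Theorem 3.2. Boundary maximizers need no separate treatment, because a single positive coordinate of $q$ suffices.

This shortcut uses Coatney's hypothesis that the entries of $F$ are positive, which makes $w_{in}>0$ for all $n$ at once. Zhao's results also allow zero entries, and we make no claim to simplify that setting.

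### 3.3 Convergence of $R_F$ for Arbitrary Rank

When the rank is less than $K$, the maximizer need not be unique. For example, $F=(1,1)^{\mathsf T}$ makes $\ell_F$ constant. Orbits are still known to converge [CT84], and Lemma 3.1 recovers this fact. We use the familiar device of comparing the orbit with one of its own limit points, as in [Zha22, Corollary 2]. Theorem 3.2 does not depend on this section.

**Proposition 3.4.** *If $F$ has positive entries, the orbit of every $\pi^0\in\operatorname{Int}S_K$ converges to a maximizer of $\ell_F$ that is fixed by $R_F$.*

*Proof.* The first paragraph of the proof of Theorem 3.2 does not use the rank. By (3.1), it also shows that $\ell_F(\pi^t)\to\max_{S_K}\ell_F$. So the limit $q$ of a convergent subsequence $\pi^{t_k}$ is a maximizer. Define $V$ using this $q$. Then $V(\pi^t)$ is nonincreasing by (3.1).

Put $u=R_F(q)$ and $H=-\sum_{u_i>0}u_i\log u_i$. Since $\sum_nw_{in}=u_i$, we have $V(\pi)=-\sum_{u_i>0}u_i\log\pi_i$. By continuity $\pi^{t_k+1}\to u$, so $V(\pi^{t_k+1})\to H$. Monotonicity then gives $V(\pi^t)\to H$. Because $u$ and $\pi^t$ both have coordinate sum $1$,
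$$V(\pi^t)-H=\sum_{u_i>0}u_i\,\varphi\!\left(\frac{\pi^t_i}{u_i}\right)+\sum_{u_i=0}\pi^t_i .$$
All terms on the right are nonnegative, so each tends to $0$, and (2.1) gives $\pi^t\to u$. In particular $u=q$. $\square$

## 4 Summary of Conclusions

For a positive matrix of rank $K$, the remainder in (3.1) forces every interior orbit of $R_F$ to converge to any given maximizer of $\ell_F$. Uniqueness of the maximizer and the fixed point equation, which the proofs in [Coa20, Zha22] obtain by separate arguments, follow from that convergence. For a positive matrix of lower rank, the same identity and one limit point argument give convergence to some maximizer.

## References

[Byr15] C. L. Byrne, *The EM Algorithm and Related Methods for Iterative Optimization*, manuscript, University of Massachusetts Lowell, 2015.

[CL26] C.-N. Chu and Y.-H. Li, *Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework*, arXiv:2610.16335 (2026).

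[CMPS26] A. Clerc, S. Martin, N. Papadakis, and G. Steidl, *Reinterpreting EMML as mirror descent for constrained maximum likelihood estimation*, arXiv:2602.13063 (2026).

[Coa20] R. Coatney, *A Responsible Softmax Layer in Deep Learning*, Ph.D. dissertation, University of Arizona, 2020.

[Cov84] T. M. Cover, *An algorithm for maximizing expected log investment return*, IEEE Trans. Inform. Theory **30** (1984), no. 2, 369–373.

[CT84] I. Csiszár and G. Tusnády, *Information geometry and alternating minimization procedures*, Statistics & Decisions, Supplement Issue **1** (1984), 205–237.

[DLR77] A. P. Dempster, N. M. Laird, and D. B. Rubin, *Maximum likelihood from incomplete data via the EM algorithm*, J. Roy. Statist. Soc. Ser. B **39** (1977), no. 1, 1–38.

[Ius92] A. N. Iusem, *A short convergence proof of the EM algorithm for a specific Poisson model*, Braz. J. Probab. Stat. **6** (1992), no. 1, 57–67.

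[VSK85] Y. Vardi, L. A. Shepp, and L. Kaufman, *A statistical model for positron emission tomography*, J. Amer. Statist. Assoc. **80** (1985), no. 389, 8–20.

[Zha22] R. Zhao, *Convergence rate analysis of the multiplicative gradient method for PET-type problems*, arXiv:2109.05601, version of September 2022.
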